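# NEAR CONVEXITY AND GLOBAL OPTIMIZATION FOR RARE, JOINTLY CONVEX CHANCE CONSTRAINTS WITH INDEPENDENT UNIMODAL RISK FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider chance constraints whose constraint function is jointly convex in the decision and the risk factors. Prékopa's theorem makes them convex when the risk factors are log-concave. We prove that, when violations are rare, independence and unimodality are nearly enough. We assume that the origin is a safe scenario and is central for the distribution, as it is for symmetric factors, or for nonnegative factors under a monotone constraint. Take decisions that have risk at most $\delta$ when the factors are inflated by $1+\varepsilon$. Then each of their convex combinations has risk at most $(1+\varepsilon)\delta$, once $\delta$ is below a threshold depending only on $\varepsilon$ and the centrality constant. The threshold does not depend on the dimensions, and no tail or moment condition is needed. With the same two tolerances, every KKT point of an explicit smoothed program is globally optimal, and a stochastic gradient method solves the chance-constrained problem itself. Given a sampler with bounded relative error and a well-scaled domain, its sample complexity is independent of $\delta$. For i.i.d. nonnegative unbounded factors and monotone constraints, we determine exactly which laws have this near-convexity property. They include all regularly varying laws.

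## 1 INTRODUCTION

Reserves, capacities and capital buffers are often sized so that failure has a prescribed small probability. The resulting program is

$$\begin{array}{ll}\text{minimize}& c^Tx\\ \text{subject to}& \mathbb P\{\phi(x,\xi)>0\}\le\delta,\quad x\in X,\end{array}\qquad (CCP_\delta)$$

where $X\subseteq\mathbb R^m$ is convex and $\xi\in\mathbb R^d$ is a vector of risk factors. We take $\phi$ to be jointly convex. This covers linear programs with recourse and random right-hand sides.

The feasible set of $(CCP_\delta)$ need not be convex, so the constraint is commonly replaced by a conditional value-at-risk (CVaR) constraint (Nemirovski and Shapiro 2007). Senapati et al. (2025) solve the CVaR problem for regularly varying factors at a cost independent of $\delta$. They close by asking how to obtain values and feasible solutions for $(CCP_\delta)$ itself. The difference matters. For a single Pareto loss of index $\alpha>1$, CVaR overstates the required reserve by the factor $\alpha/(\alpha-1)$ at every risk level.

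Exact convexity is known for log-concave and, more generally, $s$-concave laws (Prékopa 1973; Borell 1975). Products of heavy-tailed laws generally fall outside these classes. If $\phi$ is monotone in $\xi$ and the factors are independent with log-concave distribution functions, a change of variables reduces the problem to Prékopa's theorem. Brunn–Minkowski inequalities hold for products of unimodal laws on sets that are closed under moving coordinates to the mode (Livshyts et al. 2017; Ritoré and Yepes Nicolás 2018). Convexity at small risk levels is known for separable constraints and for elliptical laws (Henrion and Strugarek 2008; van Ackooij and Malick 2019; Laguel et al. 2022).

A second line of work fixes an instance and lets $\delta\to0$ under tail assumptions. Blanchet, Zhang, and Zwart (2024) obtain a constant-factor approximation. Blanchet, Jorritsma, and Zwart (2024) derive convex limit programs for bilinear constraints and list growing dimensions as an open direction. Deo and Murthy (2025) obtain asymptotically optimal decisions by rescaling a CVaR solution. Without distributional assumptions, one can lose a factor $1+\varepsilon$ in cost at the price of a factor of order $1/\varepsilon$ in risk; see Xie and Ahmed (2020) for covering problems. The smoothing method of Hong et al. (2011) avoids this loss, but its guarantee is convergence to KKT points.

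We show that both factors can be close to one, uniformly over instances. Define

$$p_s(x)=\mathbb P\{\phi(x,s\xi)>0\},\qquad \mathcal F(s,\delta)=\{x\in X:p_s(x)\le\delta\},\qquad f^*(s,\delta)=\inf_{\mathcal F(s,\delta)}c^Tx .$$

Suppose that $\phi(x,0)<0$ on $X$, that the coordinates of $\xi$ are independent and unimodal, and that $\mathbb P(w^T\xi\ge0)\ge\kappa$ for all $w$. If $\phi$ is nondecreasing in $\xi$, only $w\ge0$ is needed. We prove that, for $\varepsilon\le1/10$ and an absolute constant $C$,

$$\operatorname{conv}\mathcal F(1+3\varepsilon,\delta)\subseteq\mathcal F\big(1,(1+3\varepsilon)\delta\big)\qquad\text{whenever }\ \delta\le\delta_0:=(\kappa\varepsilon)^{C/\varepsilon^4}.\tag{1}$$

The proof also covers dependent risk factors that are sums of suitable independent shocks, and it gives a separating direction that can be estimated from samples.

Section 2 states the assumptions. Section 3 proves the separation inequality behind (1). Section 4 turns it into a gradient procedure. Section 5 shows that $\log(1/\delta_0)$ must grow polynomially in $1/\varepsilon$ and gives the characterization for i.i.d. nonnegative factors.

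### 1.1 Notation

We write $|\cdot|$ for the Euclidean norm, $e_i$ for the unit vectors, $[N]=\{1,\dots,N\}$, $\mathbb I$ for an indicator and $\bar F=1-F$. For $z\in\mathbb R^N$ and $I\subseteq[N]$, let $z(I)=\sum_{j\in I}z_j$, and let $z_I$ be the restriction of $z$ to $I$. A law is unimodal if its distribution function is convex to the left of some point, the mode, and concave to the right of it. An atom at the mode is allowed. Throughout, $\varepsilon\in(0,1/10]$ and $\delta>0$.

## 2 ASSUMPTIONS AND RUNNING EXAMPLES

**Assumption 1** The function $\phi:\mathbb R^m\times\mathbb R^d\to\mathbb R$ is jointly convex, $X$ is convex, and $\phi(x,0)<0$ for all $x\in X$.

Let $W=\mathbb R^d_+$ if $\phi$ is nondecreasing in each coordinate of $\xi$, and let $W=\mathbb R^d$ otherwise.

**Assumption 2** We have $\xi=\xi^1+\dots+\xi^N$, with shocks $\xi^i=A_i+U_iZ_i$. The pairs $(A_i,Z_i)$ of random vectors and the uniform $[0,1]$ variables $U_i$ are all mutually independent. There is $\kappa\in(0,1]$ such that, for every $w\in W$:

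(a) $\mathbb P\big(\sum_{j\in J}w^T\xi^j\ge0\big)\ge\kappa$ for every $J\subseteq[N]$;

(b) $\mathbb P\big(w^T\xi^i\ge w^Ty-a|w^Ty|\big)\ge\kappa a$ for every $i$, every $y$ in the range of $A_i$, and every $a\in(0,1)$.

Part (a) says that the origin is central. It holds with $\kappa=1$ for nonnegative shocks and monotone $\phi$, and with $\kappa=1/2$ for symmetric shocks.

For independent coordinates we take $\xi^i=\xi_ie_i$, and (a) becomes the condition stated before (1). It holds with $\kappa=b^2/32$ for centered coordinates with $\mathbb E|\xi_i|\ge b(\mathbb E\xi_i^2)^{1/2}$. Indeed, for $S=w^T\xi$, symmetrization and Khinchine's inequality give $\mathbb E|S|\ge b(\mathbb ES^2/8)^{1/2}$. By Cauchy–Schwarz, $(\mathbb E|S|/2)^2=(\mathbb ES^+)^2\le\mathbb P(S>0)\,\mathbb ES^2$.

**Lemma 1** Suppose that (a) holds. Then Assumption 2 holds in each of the following cases.

1. The coordinates of $\xi$ are independent and unimodal.
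2. The coordinates are independent, and the $i$th distribution function is convex on $(-\infty,l_i)$ and concave on $[r_i,\infty)$, where $l_i\le r_i$, $\mathbb P(\xi_i\le l_i)\ge\kappa$ and $\mathbb P(\xi_i\ge r_i)\ge\kappa$. If $W=\mathbb R^d_+$, the conditions on the left tail may be dropped.
3. The shocks are independent, $\xi^i=R_i\Theta_i$, and given $\Theta_i$ the radius $R_i$ has a nonincreasing density on $(0,\infty)$.

*Proof.* By Khinchine's theorem (Dharmadhikari and Joag-Dev 1988), a variable that is unimodal about $0$ has the law of $UZ$, with $U$ uniform on $[0,1]$ and independent of $Z$.

In case 1, take $A_i=\mu_ie_i$, where $\mu_i$ is the mode. If $w_i\mu_i\le0$, then (b) follows from (a). Otherwise we may assume by reflection that $w_i,\mu_i>0$. Since the density is nondecreasing below the mode, $\mathbb P(\xi_i\ge(1-a)\mu_i)\ge a\,\mathbb P(\xi_i\ge0)\ge\kappa a$.

In case 2, apply Khinchine's theorem to each tail, with $A_i=l_ie_i$ or $A_i=r_ie_i$. Between the tails take $A_i=\xi_ie_i$ and $Z_i=0$. The bounds on the tail probabilities give (b).

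In case 3, take $A_i=0$, so that (b) follows from (a). ∎

Case 2 allows any behavior, including atoms, between the tails. Case 3 includes regularly varying shocks with any spectral measure that is symmetric or, for monotone $\phi$, supported in the positive orthant.

### 2.1 Salvage Fund

In the financial network of Blanchet, Zhang, and Zwart (2024) and Senapati et al. (2025),

$$\phi(x,\xi)=\max_i\big\{\xi_i-e_i^T(I-Q^T)^{-1}x-\ell_i\big\},$$

where $\ell_i\ge0$ is the deficit that firm $i$ can absorb. Assumption 1 holds on $\mathbb R^m_{++}$, and $\phi$ is monotone. Suppose that the losses are nonnegative combinations of any number of independent nonnegative unimodal factors. After absorbing the loadings into $\phi$, Assumption 2 holds with $\kappa=1$.

### 2.2 Capacity Planning with Recourse

Let

$$\phi(x,\xi)=\min\{t:\ B_0\xi\le B_1x+B_2u+t\mathbf 1\text{ for some }u\},$$

assumed finite. For instance, $x$ may be a vector of line capacities and reserves, $u$ a flow, and $\xi$ a vector of nodal imbalances of either sign. This function need not be monotone. Independent Student or symmetric stable imbalances satisfy Assumption 2 with $\kappa=1/2$.

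If $X$ is a cone on which $\phi(\cdot,0)<0$, homogeneity gives $f^*(s,\delta)=sf^*(1,\delta)$. Inflating the risk factors is then the same as allowing a relative error in cost.

## 3 SMOOTHING AND THE ASSOCIATED SEPARATION INEQUALITY

For $x$ in the open convex set $\Omega=\{x:\phi(x,0)<0\}$, define the safety factor

$$\rho(x,y)=\sup\{s\ge0:\phi(x,sy)\le0\}\in(0,\infty].$$

Then $p_s(x)=\mathbb P(\rho(x,\xi)<s)$.

When $\rho=\rho(x,y)$ is finite, choose measurably a subgradient $(\zeta,w)\in\partial\phi(x,\rho y)$. We have $w^Ty>0$, because $\phi(x,0)<0=\phi(x,\rho y)$. Put $v(x,y)=-\zeta/(w^Ty)$, and put $v=0$ when $\rho=\infty$. The subgradient inequality gives

$$0\le\rho(x',y)\le\rho(x,y)+v(x,y)^T(x'-x)\qquad\text{for all }x'\in\Omega.\tag{2}$$

In particular, $|v(x,y)|\le\rho(x,y)/r$ if $\Omega$ contains the open ball of radius $r$ about $x$.

Let $\omega(s)=4\varepsilon^{-2}\big(\min\{s-1,\,1+\varepsilon-s\}\big)^+$ and $\sigma(t)=\int_t^\infty\omega(s)\,ds$. Thus $\omega$ is a continuous probability density on $[1,1+\varepsilon]$, bounded by $2/\varepsilon$. With $\rho=\rho(x,\xi)$, define

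$$\Psi(x)=\mathbb E\big[\sigma(\rho)+\varepsilon(1+2\varepsilon-\rho)^+\big],\qquad g(x)=\mathbb E\big[\big(\omega(\rho)+\varepsilon\,\mathbb I(\rho<1+2\varepsilon)\big)\,v(x,\xi)\big].$$

The function $\Psi\ge p_1$ is a smoothed violation probability plus a small convex penalty of CVaR type. The vector $-g$ is its gradient computed under the expectation.

**Theorem 1** Let Assumptions 1 and 2 hold, and let $\delta\le\delta_0=(\kappa\varepsilon)^{C/\varepsilon^4}$, where $C$ is an absolute constant. If $x\in X$ and $\Psi(x)\ge(1+3\varepsilon)\delta$, then

$$g(x)^T(x'-x)\ \ge\ \frac{\varepsilon^2}{2}\,p_{1+2\varepsilon}(x)\ >\ 0\qquad\text{for every }x'\in\mathcal F(1+3\varepsilon,\delta).\tag{3}$$

**Corollary 1** Let Assumptions 1 and 2 hold and let $\delta\le\delta_0$.

1. The inclusion (1) holds.
2. Let $x$ be a KKT point of $\min\{c^Tx:x\in X,\ \Psi(x)\le\delta\}$. That is, $x$ is feasible and, for some $\lambda\ge0$, we have $\lambda(\Psi(x)-\delta)=0$ and $(c-\lambda g(x))^T(x'-x)\ge0$ for all $x'\in X$. Then $x$ is feasible for $(CCP_\delta)$ and $c^Tx\le f^*\big(1+3\varepsilon,\ \delta/(1+3\varepsilon)\big)$.

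*Proof.* If a convex combination $x$ of points of $\mathcal F(1+3\varepsilon,\delta)$ had $\Psi(x)\ge(1+3\varepsilon)\delta$, averaging (3) would give $0>0$. Since $p_1\le\Psi$, this proves part 1.

In part 2, feasibility follows from $p_1\le\Psi$, and $c^T(x'-x)\ge\lambda g(x)^T(x'-x)$. If $\lambda=0$, we are done. Otherwise $\Psi(x)=\delta$, and Theorem 1 applies at the level $\delta/(1+3\varepsilon)$. ∎

To prove the theorem we condition on the *frame* $Y=(A_i,Z_i)_{i\le N}$. Given $Y$, the vector $\xi$ is an affine image of a uniform point in a cube. If the conditional violation probability is small, the Brunn–Minkowski inequality makes it almost convex. With heavy tails, however, much of the risk may come from frames where this probability is large. We show that, for nearly all such frames, resetting one shock restores safety. Convexity then holds along the segment swept out by that shock.

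### 3.1 Resetting a Single Shock

Fix $a\in(0,1)$ and $\tau\in(0,a^2]$. Call $I\subseteq[N]$ *harmless* for a nonzero $z\in\mathbb R^N$ if

$$|z_I|\le2a|z|\qquad\text{and}\qquad z(I)\le\tau\,z([N])+3a|z|,$$

and *harmful* otherwise. Let $H(z)=\{j:|z_j|>a|z|\}$, a set with at most $a^{-2}$ elements. Put $t=\tau/a^2$.

**Lemma 2** Let $I$ contain each index independently with probability $\tau$. Then

$$\mathbb P\big(I\cap H(z)\neq\emptyset\big)\le t,\qquad \mathbb P\big(I\cap H(z)=\emptyset\text{ and }I\text{ is harmful}\big)\le3t^2.$$

*Proof.* The first bound is a union bound. For the second, normalize $|z|=1$. Let $L=[N]\setminus H(z)$ and $\chi_j=\mathbb I(j\in I)-\tau$, and set

$$S_1=\sum_{j\ne k\in L}\chi_j\chi_kz_jz_k,\qquad S_2=\sum_{j\ne k\in I\cap L}z_j^2z_k^2 .$$

Then $\mathbb ES_1^2\le2\tau^2$ and $\mathbb ES_2\le\tau^2$. Hence $S_1\le a^2$ and $S_2\le2a^4$, except with probability $3t^2$.

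Suppose that these two bounds hold and that $I\subseteq L$. From $|z_I|^4\le a^2|z_I|^2+S_2$ we get $|z_I|^2\le2a^2$. Therefore

$$\Big(\sum_{j\in L}\chi_jz_j\Big)^2\le|z_I|^2+\tau^2+S_1\le4a^2.$$

Since $\sum_{j\in H(z)}|z_j|\le1/a$, it follows that $z(I)-\tau z([N])\le2a+\tau/a\le3a$. ∎

Let $\xi^{(i)}$ denote $\xi$ with $U_i$ replaced by $0$, and put $\xi^{(0)}=\xi$. The next lemma is the main step. It is related in spirit to the inequality of Hoffmann-Jørgensen (1974) and to the principle that coarse thresholds have local causes (Friedgut 1999), although it uses neither.

**Lemma 3** Let Assumption 2 hold. Let $K$ be closed and convex, with $0\in K$ and $\mathbb P(\xi\notin K)\le\pi\le1$. If $W=\mathbb R^d_+$, assume also that $K-\mathbb R^d_+\subseteq K$. For $\gamma,\eta\in(0,1)$, call a frame *stubborn* if

$$\mathbb P\big(\xi^{(i)}\notin(1+\gamma)K\mid Y\big)>\eta\qquad\text{for every }i=0,1,\dots,N.$$

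With $a=\gamma/60$, $n=\lceil22a^{-4}\rceil$ and $\theta=\eta\kappa^2a/88$, we have

$$\mathbb P(Y\text{ is stubborn})\le2\theta^{-2}\pi^{1+1/n}.$$

*Proof.* Take $\tau=1/n$, so that $t=\tau/a^2\le a^2/22$.

*Step 1: rare events that ignore a block of shocks.* For $I\subseteq[N]$, let $J$ be the whole complement of $I$ with probability $1/2$, and a uniformly random subset of that complement otherwise. Let $\tilde\xi^j$ be independent copies of the shocks. For $y=(y^1,\dots,y^N)$, define

$$V_I(y)=\mathbb P\Big(\sum_{j\in J}y^j+\sum_{j\notin J}\tilde\xi^j\notin K\Big).$$

This does not depend on $y^j$ for $j\in I$, and $\mathbb EV_I(\xi^1,\dots,\xi^N)\le\pi$. Hence the event

$$E_I=\big\{\mathbb E[V_I(\xi^1,\dots,\xi^N)\mid Y]\ge\theta\big\}$$

depends only on $(A_j,Z_j)_{j\notin I}$, and $\mathbb P(E_I)\le\pi/\theta$.

*Step 2: witnesses.* Fix a stubborn frame. For each $i\in\{0,\dots,N\}$, independently draw a *witness of type $i$* as follows. Sample $U$ conditionally on $\xi^{(i)}\notin(1+\gamma)K$, and let $y^1,\dots,y^N$ be the summands of $\xi^{(i)}$. Thus $y^i=A_i$ if $i\ge1$.

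By the bipolar theorem there is $w$ with $w^Tu\le1$ on $K$ and $\sum_jw^Ty^j>1+\gamma$. Necessarily $w\in W$. We choose $w$ measurably from a countable dense subset of the polar of $K$, and record the vector $z=z^i$ with entries $z_j=w^Ty^j$.

We claim that

$$i\in I\cup\{0\}\ \text{ and }\ I'=I\setminus\{i\}\text{ is harmless for }z\quad\Longrightarrow\quad V_I(y)\ge\kappa^2a/22.\tag{4}$$

Generate $J'$ from $I'$ by the rule of Step 1. Then $J=J'\setminus\{i\}$ has the law used in $V_I$. Given $J'$, apply Assumption 2(a) to the complement of $J'$. If $i\in J'$, also apply Assumption 2(b) to $\tilde\xi^i$. With probability at least $\kappa^2a$,

$$w^T\Big(\sum_{j\in J}y^j+\sum_{j\notin J}\tilde\xi^j\Big)\ge z(J')-a|z|.$$

It therefore suffices to show that $z(J')-a|z|>1$ with probability at least $3/64>1/22$. Let $L=[N]\setminus I'$.

If $|z|\le5$, use the outcome $J'=L$, which has probability at least $1/2$. It gives

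$$z(L)-a|z|\ge(1-\tau)(1+\gamma)-20a>1.$$

If $|z|>5$, use the uniform choice of $J'$. Then $z(J')=\frac12z(L)+\frac12\sum_{j\in L}\pm z_j$, with independent fair signs. By symmetry and the Paley–Zygmund inequality, the signed sum is at least $|z_L|/2$ with probability at least $3/32$. Harmlessness gives $z(L)\ge-3a|z|$ and $|z_L|\ge(1-2a)|z|$. On that event,

$$z(J')-a|z|\ge(\tfrac14-3a)|z|\ge|z|/5>1.$$

This proves (4).

*Step 3: a stubborn frame lies in $E_I$ for almost every $I$.* Let $I$ be as in Lemma 2, independent of the witnesses. Let $B$ be the event that both of the following hold:

- $I$ is harmful for $z^0$;
- if $I$ meets $H(z^0)$ and $i$ is the least common index, then $I\setminus\{i\}$ is harmful for $z^i$.

For fixed $i$, the set $I\setminus\{i\}$ is independent of the event $\{i\in I\}$ and has the law of $I$ conditioned on $i\notin I$. By Lemma 2, it is harmful for $z^i$ with probability at most $(t+3t^2)/(1-\tau)\le3t$. Summing over $i\in H(z^0)$,

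$$\mathbb P(B)\le3t^2+a^{-2}\tau\cdot3t=6t^2.$$

Now fix $I$ such that the frame is not in $E_I$, and let $i\in I\cup\{0\}$. Replacing $\xi^i$ by $A_i$ does not change $V_I$. So (4) gives

$$\theta>\mathbb E[V_I\mid Y]\ge\eta\cdot\frac{\kappa^2a}{22}\cdot\mathbb P\big(I\setminus\{i\}\text{ is harmless for }z^i\big).$$

The last probability is thus below $1/4$. The witnesses are independent, so $\mathbb P(B\mid I)\ge9/16$ for such $I$. Consequently, a stubborn frame lies outside $E_I$ with probability at most $\frac{16}{9}\cdot6t^2\le11t^2$ over the choice of $I$.

*Step 4: projection.* Assign each index independently and uniformly to one of $n$ blocks $I_1,\dots,I_n$. Each block has the law of $I$. Since $11nt^2\le1/2$, a stubborn frame lies in $\bigcap_kE_{I_k}$ with probability at least $1/2$.

The Loomis–Whitney inequality for product measures (Loomis and Whitney 1949; Finner 1992) states that $\mathbb P(\bigcap_{k\le n}E_k)\le\prod_k\mathbb P(E_k)^{1/(n-1)}$ whenever $E_k$ does not depend on the $k$th of $n$ independent blocks. Averaging over the partition yields

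$$\tfrac12\,\mathbb P(Y\text{ is stubborn})\le(\pi/\theta)^{n/(n-1)}\le\theta^{-2}\pi^{1+1/n}.\qquad∎$$

### 3.2 Proof of Theorem 1

Fix $x$ and $x'$ as in the theorem. Write

$$\rho=\rho(x,\cdot),\qquad\rho'=\rho(x',\cdot),\qquad\Delta=v(x,\cdot)^T(x'-x),\qquad q=p_{1+2\varepsilon}(x).$$

We have $q>0$ because $\Psi(x)>0$. By (2), $\Delta\ge\rho'-\rho\ge-\rho$ wherever $\rho$ is finite. Define

$$K=\{\min(\rho,\rho')\ge1+2\varepsilon\},\qquad K^+=\{\min(\rho,\rho')\ge1+\varepsilon\}=(1+\gamma)K,\qquad\gamma=\frac{\varepsilon}{1+\varepsilon}.$$

The set $K$ is a multiple of $\{\phi(x,\cdot)\le0\}\cap\{\phi(x',\cdot)\le0\}$, so it meets the geometric conditions of Lemma 3. Also, $\mathbb P(\xi\notin K)\le\pi:=q+\delta$.

We measure the failure of convexity by

$$\Lambda=\sigma(\rho)-\sigma(\rho')-\omega(\rho)\Delta .$$

This function vanishes on $K^+$. Everywhere,

$$\Lambda\le1+\frac2\varepsilon(1+\varepsilon)\le\frac3\varepsilon.\tag{5}$$

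**Lemma 4** Let $\nu$ be an affine image of the uniform law on a cube.

1. If $b=\nu(\mathbb R^d\setminus K^+)\le1/2$, then $\mathbb E_\nu\Lambda\le2b^2$.
2. If the cube is one-dimensional and one of its endpoints is mapped into $K^+$, then $\mathbb E_\nu\Lambda\le0$.

*Proof.* Let $x_\lambda=x+\lambda(x'-x)$ for $\lambda\in[0,1]$. For $s\in[1,1+\varepsilon]$, let $u_\lambda=\nu\{y:\phi(x_\lambda,sy)\le0\}$. These numbers are the volumes of parallel sections of a convex set.

In case 1, the Brunn–Minkowski inequality gives

$$u_\lambda\ge u_0^{1-\lambda}u_1^\lambda\ge u_0+\lambda u_0\Big(1-\frac{u_0}{u_1}\Big)=u_0+\lambda\Big(u_1-u_0-\frac{(u_1-u_0)^2}{u_1}\Big),$$

where $u_0,u_1\in[1-b,1]$. In case 2, both end sections are nonempty intervals, so $u_\lambda\ge(1-\lambda)u_0+\lambda u_1$. Thus $u_\lambda\ge u_0+\lambda(u_1-u_0-b')$, with $b'=2b^2$ in case 1 and $b'=0$ in case 2.

Now $\mathbb E_\nu\sigma(\rho(x_\lambda,\cdot))=1-\int\omega(s)u_\lambda\,ds$. Since $\sigma$ is nonincreasing, (2) gives

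$$\mathbb E_\nu\sigma(\rho+\lambda\Delta)\le\mathbb E_\nu\sigma(\rho(x_\lambda,\cdot))\le\mathbb E_\nu\sigma(\rho)+\lambda\big(\mathbb E_\nu\sigma(\rho')-\mathbb E_\nu\sigma(\rho)+b'\big).$$

Subtract $\mathbb E_\nu\sigma(\rho)$, divide by $\lambda$, and let $\lambda\downarrow0$. For $\lambda\le1/2$, the difference quotients on the left vanish where $\rho\ge4$. They are bounded where $\rho<4$, because $\Delta$ is bounded there. The left side therefore tends to $-\mathbb E_\nu[\omega(\rho)\Delta]$, which gives $\mathbb E_\nu\Lambda\le b'$. ∎

Take $\eta=\varepsilon^5/216$, let $n$ and $\theta$ be as in Lemma 3, and put $\pi_0=(\varepsilon^3\theta^2/36)^n$. We have $n=O(\varepsilon^{-4})$, and $\theta$ is at least a constant times $\kappa^2\varepsilon^6$. Hence the absolute constant $C$ can be chosen so that $\delta_0\le\varepsilon^3\pi_0/9$.

**Lemma 5** If $\pi\le\pi_0$, then $\mathbb E\Lambda(\xi)\le\varepsilon^2\pi/2$.

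*Proof.* Let $b(Y)=\mathbb P(\xi\notin K^+\mid Y)$, so that $\mathbb Eb(Y)\le\pi$. We split the frames into three classes and show that each contributes at most $\varepsilon^2\pi/6$.

First, if $b(Y)\le\varepsilon^2/12$, then Lemma 4(1) gives $\mathbb E[\Lambda\mid Y]\le\varepsilon^2b(Y)/6$.

Second, suppose that $b(Y)>\varepsilon^2/12$ and that $Y$ is not stubborn. Such frames have probability at most $12\pi/\varepsilon^2$. Since $b(Y)>\eta$, some $i\ge1$ satisfies $\mathbb P(\xi^{(i)}\notin K^+\mid Y)\le\eta$. Condition also on $(U_j)_{j\ne i}$. Use Lemma 4(2) when $\xi^{(i)}\in K^+$, and (5) otherwise. This gives $\mathbb E[\Lambda\mid Y]\le3\eta/\varepsilon$, so the class contributes at most $36\eta\pi/\varepsilon^3=\varepsilon^2\pi/6$.

Third, the remaining frames are stubborn. By (5) and Lemma 3, they contribute at most $6\varepsilon^{-1}\theta^{-2}\pi^{1+1/n}\le\varepsilon^2\pi/6$. ∎

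We can now prove (3). We have

$$g(x)^T(x'-x)=\mathbb E[\omega(\rho)\Delta]+\varepsilon\,\mathbb E[\Delta\,\mathbb I(\rho<1+2\varepsilon)].$$

Since $\Delta\ge1+3\varepsilon-\rho-2\,\mathbb I(\rho'<1+3\varepsilon)$, the second term is at least

$$\varepsilon\,\mathbb E(1+2\varepsilon-\rho)^++\varepsilon^2q-2\varepsilon\delta.\tag{6}$$

Suppose first that $q\ge8\delta/\varepsilon^3$. The product $\omega(\rho)\Delta$ is at least $-3/\varepsilon$, and it is nonnegative unless $\rho'<1+\varepsilon$. With (6), this gives

$$g(x)^T(x'-x)\ge\varepsilon^2q-4\delta/\varepsilon\ge\varepsilon^2q/2.$$

Suppose instead that $q<8\delta/\varepsilon^3$. Then $\pi\le\pi_0$. Lemma 5 and $\mathbb E\sigma(\rho')\le\delta$ give

$$\mathbb E[\omega(\rho)\Delta]\ge\mathbb E\sigma(\rho)-\delta-\varepsilon^2(q+\delta)/2.$$

Adding (6),

$$g(x)^T(x'-x)\ge\Psi(x)-(1+3\varepsilon)\delta+\varepsilon^2q/2\ge\varepsilon^2q/2.\qquad∎$$

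## 4 STOCHASTIC GRADIENT PROCEDURE

Theorem 1 allows us to apply the switching scheme of Polyak (1967) to a nonconvex problem. Let $X$ be compact with diameter at most $D$, and let $c\neq0$. Choose $r\in(0,D]$ such that $\Omega$ contains the open $r$-neighborhood of $X$. As in Senapati et al. (2025), the sampler may depend on the current iterate.

**Assumption 3** For each $x\in X$ and $s\in\{1,1+2\varepsilon\}$, we can sample from a law $\mathbb Q$ with a weight $R$ such that $\mathbb E^{\mathbb Q}[Rf(\xi)]=\mathbb Ef(\xi)$ for all bounded $f$ vanishing outside $\{\rho(x,\cdot)<s\}$, and

$$\mathbb E^{\mathbb Q}\big[R^2\,\mathbb I(\rho(x,\xi)<s)\big]\le C_I\max\{p_s(x),\delta\}^2.$$

Ordinary sampling satisfies this with $C_I=1/\delta$ and needs no knowledge of the distribution. A sampler with uniformly bounded relative error has $C_I$ independent of $\delta$.

> **Algorithm 1: Stochastic gradient procedure for $(CCP_\delta)$**
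>
> Input $x_1\in X$ and $\beta\in(0,1)$. Set $h=\varepsilon^3r/16$, $T=\lfloor D^2/h^2\rfloor+1$ and $M=\lceil600\,C_I(D/r)^2T/(\beta\varepsilon^6)\rceil$.
>
> For $k=1,\dots,T$:
>
> 1. Compute an estimate $\hat p$ of $p_1(x_k)$ from $M$ weighted samples.
> 2. If $\hat p\le(1-\varepsilon)\delta$, accept $x_k$ and set $u=-c/|c|$.
> 3. Otherwise compute an estimate $\hat g$ of $g(x_k)$ from $M$ fresh weighted samples. Set $u=\hat g/|\hat g|$, or $u=0$ if $\hat g=0$.
> 4. Let $x_{k+1}$ be the projection of $x_k+hu$ onto $X$.
>
> Return the cheapest accepted point $\hat x$.

**Theorem 2** Let Assumptions 1–3 hold, with $X$, $D$ and $r$ as above. Let $\delta\le\delta_0$, and suppose that $\mathcal F(1+3\varepsilon,(1-5\varepsilon)\delta)$ is nonempty. With probability at least $1-\beta$, Algorithm 1 returns a point that is feasible for $(CCP_\delta)$ and satisfies

$$c^T\hat x\le f^*\big(1+3\varepsilon,(1-5\varepsilon)\delta\big)+\varepsilon^3r|c|/16.$$

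It uses $O\big(1+C_I(D/r)^4\varepsilon^{-12}\beta^{-1}\big)$ samples in each of $O\big((D/r)^2\varepsilon^{-6}\big)$ iterations. These bounds depend on $\delta$, $m$ and $d$ only through $C_I$ and $D/r$.

*Proof.* Condition on $x_k$, and write $p=p_1(x_k)$ and $q=p_{1+2\varepsilon}(x_k)$. By Chebyshev's inequality, $|\hat p-p|\le\varepsilon\max\{p,\delta\}$ except with probability $C_I/(M\varepsilon^2)$. When this bound holds, an accepted point has $p\le\delta$, and a rejected point has

$$\Psi(x_k)\ge p>(1-2\varepsilon)\delta\ge(1+3\varepsilon)(1-5\varepsilon)\delta.$$

Consider such a rejected point. Then $q\ge\delta/2$. The integrand defining $g$ has norm at most $3/(\varepsilon r)$ and vanishes unless $\rho<1+2\varepsilon$. Hence $|\hat g-g(x_k)|\le\varepsilon^2q/(4D)$, except with probability $576\,C_I(D/r)^2/(M\varepsilon^6)$. By the choice of $M$, all these estimates hold simultaneously with probability at least $1-\beta$.

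On that event, take any $x'\in\mathcal F(1+3\varepsilon,(1-5\varepsilon)\delta)$. At a rejected point, Theorem 1 gives $\hat g^T(x'-x_k)\ge\varepsilon^2q/4$, while $|\hat g|\le4q/(\varepsilon r)$. So $u^T(x'-x_k)\ge h$. The same inequality holds at an accepted point with $c^Tx_k>c^Tx'+h|c|$. In both cases,

$$|x_{k+1}-x'|^2\le|x_k-x'|^2-h^2.$$

This cannot happen $T$ times. Therefore some accepted point costs at most $c^Tx'+h|c|$. Taking the infimum over $x'$ completes the proof. ∎

### 4.1 Construction of an Importance Sampler

Suppose that $\phi$ is monotone and that the coordinates are independent and nonnegative. Suppose also that $\mathbb P(\xi_i>t/2)\le2^{\alpha'}\mathbb P(\xi_i>t)$ for all $t>0$. Every regularly varying law satisfies this for some $\alpha'$. We use a mixture sampler of the kind employed by Senapati et al. (2025).

Put $a_i=\rho(x,e_i)/s$. Monotonicity and convexity give, respectively,

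$$\bigcup_i\{\xi_i>a_i\}\ \subseteq\ \{\rho(x,\xi)<s\}\ \subseteq\ \bigcup_i\{\xi_i>a_i/d\}.$$

If every $a_i$ is infinite, the event is empty and no sampling is needed. Otherwise choose $i$ with probability proportional to $\mathbb P(\xi_i>a_i/d)$, and sample $\xi$ conditionally on $\xi_i>a_i/d$. The likelihood ratio is

$$R=\frac{\sum_i\mathbb P(\xi_i>a_i/d)}{\sum_i\mathbb I(\xi_i>a_i/d)}\le d(2d)^{\alpha'}p_s(x).$$

So Assumption 3 holds with $C_I=d(2d)^{\alpha'}$ for every $\delta$.

For a fixed salvage network with i.i.d. regularly varying unimodal losses of law $F$, take

$$X=\big\{x\ge0:\ e_i^T(I-Q^T)^{-1}x+\ell_i\ge\bar F^{-1}(\delta)\ \ \forall i,\quad\|x\|_\infty\le C_h\bar F^{-1}(\delta)\big\}.$$

The lower bounds are implied by the chance constraint. The upper bound is a budget cap like that of Senapati et al. (2025). Both $D$ and $r$ can be taken of order $\bar F^{-1}(\delta)$, so the sample count stays bounded as $\delta\to0$.

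## 5 NECESSITY OF THE CONDITIONS

### 5.1 The Threshold and the Choice of Origin

**Proposition 1** For every $k\ge2$ and $\varepsilon<1/(24k^2)$, inclusion (1) fails at $\delta=1.3\cdot2^{-k}$ for an instance with i.i.d. nonnegative unimodal coordinates and monotone $\phi$. If Assumption 2(a) is dropped, it fails at these levels for every $\varepsilon\le1/10$, still with i.i.d. unimodal coordinates.

*Proof.* Let each of $2k$ coordinates equal $1$ with probability $1/2$ and be uniform on $[0,1]$ otherwise. Let $S_1$ and $S_2$ be the sums of two disjoint blocks of $k$ coordinates. Take $\phi=\max(S_1-x_1,S_2-x_2)$, $X=\mathbb R^2_{++}$ and $s=1/(4k)$.

We have $\mathbb P(S_1>k-s)\le((1+s)/2)^k\le\delta$. So $(1+3\varepsilon)(k,k-s)$ and $(1+3\varepsilon)(k-s,k)$ belong to $\mathcal F(1+3\varepsilon,\delta)$. Both coordinates of their midpoint are below $k$. Its risk is therefore at least $2\cdot2^{-k}-4^{-k}\ge1.75\cdot2^{-k}>(1+3\varepsilon)\delta$.

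For the second claim, subtract $1-2s/k$ from every coordinate, and use the points $(1+3\varepsilon)(2s,s)$ and $(1+3\varepsilon)(s,2s)$. Both coordinates of the midpoint are below $2s$, and the same estimates apply. ∎

Thus the inflation of the risk factors cannot be omitted, and any valid threshold has $\log(1/\delta_0)$ at least of order $\varepsilon^{-1/2}$.

### 5.2 Characterization for Nonnegative Risk Factors

For i.i.d. nonnegative factors, the salvage fund problem without cross-liabilities already decides whether all monotone problems are nearly convex.

**Theorem 3** Let the coordinates of $\xi$ be i.i.d. with a law $F$ on $[0,\infty)$ of unbounded support. The following are equivalent.

1. For every $\varepsilon$ there is $\delta_1>0$ such that $\operatorname{conv}\mathcal F(1+\varepsilon,\delta)\subseteq\mathcal F(1,(1+\varepsilon)\delta)$ for all $\delta\le\delta_1$, all dimensions, and all $X$ and monotone $\phi$ satisfying Assumption 1.
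2. The same statement holds for $\phi(x,\xi)=\max_i(\xi_i-x_i)$ and $X=\mathbb R^d_{++}$, uniformly in $d$.
3. For every $\eta>0$ there are $t_0>0$ and a convex function $\Gamma$ on $[t_0,\infty)$ such that
$$\frac{\bar F((1+\eta)t)}{1+\eta}\le\Gamma(t)\le\bar F(t)\qquad\text{for all }t\ge t_0.$$

*Proof.* Statement 1 contains statement 2.

*2 implies 3.* Let $\delta=\min(\delta_1,\varepsilon)/2$, and choose $t_0>0$ with $\bar F(t_0)\le\varepsilon\delta$. For $t_0\le t_1\le t_2$ and $\lambda\in[0,1]$, put

$$t=\lambda t_1+(1-\lambda)t_2,\qquad b=\lambda\bar F(t_1)+(1-\lambda)\bar F(t_2),\qquad d=\lfloor\delta/b\rfloor\ge(1-\varepsilon)\delta/b.$$

Let $x$ have $\lceil\lambda d\rceil$ coordinates equal to $(1+\varepsilon)t_1$ and the rest equal to $(1+\varepsilon)t_2$. Then $p_{1+\varepsilon}(x)\le db+\bar F(t_1)\le(1+\varepsilon)\delta$.

The average of all permutations of $x$ has coordinates at most $(1+\varepsilon)t$. Statement 2 therefore gives

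$$1-\big(1-\bar F((1+\varepsilon)t)\big)^d\le(1+\varepsilon)^2\delta\le\varepsilon.$$

Since $-\log(1-z)\le z/(1-\varepsilon)$ for $0\le z\le\varepsilon$, we obtain $\bar F((1+\varepsilon)t)\le(1+\varepsilon)^2(1-\varepsilon)^{-2}b$. The infimum of $b$ over all representations of $t$ is the greatest convex minorant of $\bar F$ on $[t_0,\infty)$, evaluated at $t$. Take this minorant as $\Gamma$, with $\varepsilon$ small in terms of $\eta$.

*3 implies 1.* Take $\eta=\varepsilon^2$. The function $\Gamma$ is positive, convex and tends to zero, so it is nonincreasing. After increasing $t_0$, we may assume that it is continuous.

Let $\tilde\xi$ have i.i.d. coordinates whose tail equals $\bar F$ below $t_0$ and $\Gamma$ from $t_0$ on. By Lemma 1(2), it satisfies Assumption 2 with $\kappa=\Gamma(t_0)$. By stochastic domination, its violation probabilities satisfy $\tilde p_s\le p_s$.

For a reverse bound, form $\xi^\circ$ from $\xi$ by setting each coordinate to zero independently with probability $\eta$. The lower bound on $\Gamma$ shows that $(1+\eta)\tilde\xi$ stochastically dominates $\xi^\circ$.

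If $\phi(x,\xi)>0$, choose $w\ge0$ with $w^T\xi>1$ and $w^Ty\le1$ whenever $\phi(x,y)\le0$. By Markov's inequality, $w^T\xi^\circ\ge(1-\varepsilon/2)w^T\xi$ with conditional probability at least $1-2\varepsilon$. In that case $\phi(x,(1+\varepsilon)\xi^\circ)>0$. Hence

$$(1-2\varepsilon)\,p_1(x)\le\tilde p_s(x),\qquad s=(1+\varepsilon)(1+\eta).$$

Applying (1) to $s\tilde\xi$ gives

$$\operatorname{conv}\mathcal F\big(s(1+3\varepsilon),\delta\big)\subseteq\mathcal F\Big(1,\frac{1+3\varepsilon}{1-2\varepsilon}\,\delta\Big)$$

for all $\delta$ below a threshold depending only on $F$ and $\varepsilon$. Since $\varepsilon$ is arbitrary, statement 1 follows. ∎

Condition 3 holds for every regularly varying law of index $\alpha>0$, with or without a density. By Karamata's theorem, one can take

$$\Gamma(t)=(1+\eta)^{-1/2}\alpha(\alpha+1)\int_t^\infty(u-t)u^{-2}\bar F(u)\,du.$$

It also holds when the mean excess over $t$ is $o(t)$, as for lognormal, Weibull and Poisson laws. There one can take $\Gamma(t)=(\eta t)^{-1}\int_t^\infty\bar F(u)\,du$. It fails for the law with $\mathbb P(\xi_1=2^k)$ proportional to $2^{-\alpha k}$, $k\ge1$.

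## 6 CONCLUSION AND DISCUSSION

For jointly convex constraints with a safe and central origin, independent unimodal risk factors make a sufficiently rare chance constraint convex, up to small tolerances in scale and risk. This holds in every dimension. A stochastic gradient method can then be applied to the chance constraint directly, without the constant-factor loss of CVaR.

The results have three limitations. First, the constant in $\delta_0$ is large, so the bound does not certify performance at risk levels used in practice. For fixed $\kappa$, the optimal order of $\log(1/\delta_0)$ lies between $\varepsilon^{-1/2}$ and $\varepsilon^{-4}\log(1/\varepsilon)$, and we do not determine it. Second, dependence is allowed only through the independent shocks of Assumption 2, which do not cover every multivariate regularly varying law. Third, bilinear constraints, including the portfolio example of Senapati et al. (2025), are not jointly convex and are not covered.
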